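\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Dcon}{\stackrel{\mathcal{D}}{\rightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{{\bf An elementary proof of the central limit theorem for orthogonal samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The method of orthogonal samples gives a $t$-statistic for a weighted average
periodogram of a stationary time series. It rests on a theorem of Subba Rao:
the estimator and its frequency-shifted versions are asymptotically independent
and normal, with a common variance. The original proof invokes a general limit
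theorem for quadratic forms of nonstationary processes. We give a short direct
proof. One application of the parallelogram law shows that the orthogonal sample
is, up to a negligible error, the discrete Fourier transform of estimators
computed on separated blocks of the data. The result then follows from Lyapunov's
theorem for independent variables and the orthogonality of sines and cosines.
The argument needs half the original mixing exponent, and the weight function
need only have bounded variation.
\end{abstract}

\section{Introduction}

The variance of a second order statistic of a time series usually involves the
fourth order spectrum, which is awkward to estimate. One remedy is to divide by
a random quantity with the same unknown scale. Examples are self-normalisation
(see \citet{shao}) and, for the sample mean, variance estimators built from a
fixed number of low frequency projections (see \citet{muller}). The orthogonal
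samples of \citet{sr}, referred to below as SR, do this for weighted average
periodograms. Given $X_1,\ldots,X_T$, put $\omega_k=2\pi k/T$ and
\begin{equation}\label{eq:A}
J_T(\omega)=\frac{1}{\sqrt{2\pi T}}\sum_{t=1}^{T}X_te^{it\omega},\qquad
A_T(\phi;r)=\frac1T\sum_{k=1}^{T}\phi(\omega_k)J_T(\omega_k)
\overline{J_T(\omega_{k+r})}.
\end{equation}
The estimator is $A_T(\phi)=A_T(\phi;0)$, and its orthogonal sample consists of
$\sqrt2\,\Re A_T(\phi;r)$ and $\sqrt2\,\Im A_T(\phi;r)$ for $1\le r\le M$. The
main distributional result of SR, Theorem 2.2, says that after centring and
scaling these $2M+1$ variables converge to independent standard normals.

SR obtains normality from the central limit theorem of \citet{lee} for general
quadratic forms of nonstationary mixing processes. The covariances are computed
separately, for every pair of shifts, from cumulant expansions of the discrete
Fourier transform (DFT). For the unshifted integrated periodogram there is also
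a classical route (see \citet{ros85} and \citet{bdl}). One expands the statistic
in sample autocovariances, applies a central limit theorem for dependent
sequences to finitely many of them, bounds the rest, and lets the number of lags
grow. To reach the shifted statistics in this way, one needs a weighted or
functional version of that theorem. Both routes therefore rest on another limit
theorem for dependent data.

Our aim is a proof that needs no such theorem. To see the idea, take independent
centred variables $Z_1,\ldots,Z_N$ with common variance $V$, and form their DFT
\begin{equation}\label{eq:F}
F_N(r)=\frac{1}{\sqrt N}\sum_{\ell=1}^{N}Z_\ell\,e^{-2\pi ir\ell/N}.
\end{equation}
If $N>2M$, the variables $F_N(0)$, $\sqrt2\,\Re F_N(r)$ and $\sqrt2\,\Im F_N(r)$,
$1\le r\le M$, are exactly uncorrelated and all have variance $V$. Under
Lyapunov's condition they are asymptotically normal. We show that the general
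case reduces to this example, with $Z_\ell$ the centred and scaled estimator
from the $\ell$th block of the data.

Three things keep the proof short. First, a single comparison of two matrices
removes the long lags, opens gaps between the blocks, replaces the sum over
frequencies by an integral, and makes the phase constant on each block. It uses
no decay rate for the Fourier coefficients of $\phi$. Second, the $Z_\ell$ do not
depend on $r$, so there is one variance to compute and no covariance between
shifts. Third, the blocks are so short that the triangle inequality verifies
Lyapunov's condition.

The individual tools are old. Separated blocks go back to \citet{bernstein}, and
their use under strong mixing to \citet{ros56} and \citet{vr}. Averaging
periodograms over segments is due to \citet{bartlett}. Comparing circulant and
Toeplitz matrices in the Frobenius norm is standard (see \citet{gray}), as is
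using that norm to control quadratic forms (see \citet{bgk} and \citet{gk} for
linear processes). The contribution here is the reduction of the whole orthogonal
sample to (\ref{eq:F}), and the proof that results.

Section \ref{sec:notation} gives the assumptions and the two probability results
that we quote. Section \ref{sec:blocks} contains the reduction and Section
\ref{sec:clt} the theorem. Two routine moment lemmas are proved in full in the
supplementary material at the end. No result of SR is used.

\section{Orthogonal samples and their limiting distribution}\label{sec:main}

\subsection{Notation and assumptions}\label{sec:notation}

As in SR, $\{X_t\}$ is real and has mean zero. Write $c(j)=\cov(X_0,X_j)$ and
$\kappa_4(h,k,q)=\cum(X_0,X_h,X_k,X_q)$. The mixing coefficient $\alpha(d)$ is the
supremum of $|P(E_1\cap E_2)-P(E_1)P(E_2)|$ over all $t$, all
$E_1\in\sigma(X_u:u\le t)$ and all $E_2\in\sigma(X_u:u\ge t+d)$. The letter $C$
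stands for finite constants that do not depend on $T$.

\begin{assumption}\label{assum}
\begin{itemize}
\item[(i)] The moments of $\{X_t\}$ up to order four are shift invariant,
$\sup_t\Ex|X_t|^p<\infty$ for some $p>4$, and $\alpha(d)\le Kd^{-s}$ for $d\ge1$,
where
\[
\gamma:=s(1-4/p)>3 .
\]
\item[(ii)] The function $\phi:(0,2\pi]\to\mathbb{C}$ has bounded variation. When
it is extended with period $2\pi$, the sum $\phi(\omega)+\phi(-\omega)$ is real
for every $\omega$.
\end{itemize}
\end{assumption}

The hypotheses of Theorem 2.2 of SR imply these. Its conditions $s>6$ and
$p>4s/(s-6)$ amount to $\gamma>6$, and its weights are real with a bounded second
derivative on $[0,2\pi]$. We allow the periodic extension to jump, and we also
allow the autocovariance weights $\phi(\omega)=e^{ij\omega}$. Since the
periodogram is even, (ii) makes $A_T(\phi)$ real.

We quote two textbook results.

\vspace{2mm}
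\noindent\emph{The covariance inequality} (\citet{davydov}; see \citet{hh},
Appendix III). Let $U$ and $W$ be complex variables, measurable with respect to
$\sigma(X_u:u\le t)$ and $\sigma(X_u:u\ge t+d)$ respectively. If
$p_1,p_2\in(1,\infty]$ and $1/p_1+1/p_2<1$, then, with an absolute constant $C$,
\begin{equation}\label{eq:dav}
|\Ex[UW]-\Ex[U]\Ex[W]|\le C\,\alpha(d)^{1-1/p_1-1/p_2}\|U\|_{p_1}\|W\|_{p_2}.
\end{equation}

\noindent\emph{Lyapunov's theorem} (\citet{bill}, Theorem 27.3). Suppose each row
$Y_1,\ldots,Y_N$ of a triangular array consists of independent, centred, real
variables. If $\sum_\ell\Ex Y_\ell^2\to\sigma^2$ and
$\sum_\ell\Ex|Y_\ell|^{2+\delta}\to0$ for some $\delta>0$, then
$\sum_\ell Y_\ell\Dcon\mathcal{N}(0,\sigma^2)$. (For $\sigma=0$ this is
Chebyshev's inequality.)
\vspace{2mm}

The spectral densities, whose series converge by Lemma \ref{lem:mean}(i) below,
are
\[
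f(\omega)=\frac{1}{2\pi}\sum_{j}c(j)e^{ij\omega},\qquad
f_4(\lambda_1,\lambda_2,\lambda_3)=\frac{1}{(2\pi)^3}\sum_{h,k,q}\kappa_4(h,k,q)
e^{i(h\lambda_1+k\lambda_2+q\lambda_3)}.
\]
The parameter being estimated is
$A(\phi)=\frac{1}{2\pi}\int_0^{2\pi}\phi(\omega)f(\omega)\,d\omega$. The limiting
variance, called $V(0)$ in SR, is\footnote{The definition of $f_4$ in the
November 2016 version of SR has the factor $(2\pi)^{-4}$. Taking $\phi=1$ and iid
data shows that the usual $(2\pi)^{-3}$ is intended.}
\begin{align}
V={}&\frac{1}{2\pi}\int_0^{2\pi}f(\omega)^2\phi(\omega)
\overline{[\phi(\omega)+\phi(-\omega)]}\,d\omega\nonumber\\
&+\frac{1}{2\pi}\int_0^{2\pi}\!\!\int_0^{2\pi}\phi(\lambda)\overline{\phi(\mu)}
f_4(\lambda,-\lambda,-\mu)\,d\lambda\,d\mu.\label{eq:V}
\end{align}

\subsection{Reduction to block estimators}\label{sec:blocks}

Assumption \ref{assum} is in force from now on. The first lemma allows us to
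centre each statistic at its expectation.

\begin{lemma}\label{lem:mean}
\begin{itemize}
\item[(i)] The sums $\sum_j(1+|j|)|c(j)|$ and $\sum_{h,k,q}|\kappa_4(h,k,q)|$ are
finite.
\item[(ii)] For $0\le r<T$ we have
$\Ex[A_T(\phi;r)]=A(\phi)\mathbf{1}_{r=0}+O(T^{-1})$.
\end{itemize}
\end{lemma}
{\bf PROOF} See Appendix \ref{app}. \hfill $\Box$

\vspace{3mm}
We use $N$ blocks of length $n$, with gaps of length $m$ between them, where
\[
m=\lfloor T^{1/(s+1)}\rfloor,\qquad n=m^2,\qquad N=\lfloor T/(n+m)\rfloor .
\]
The blocks are $I_\ell=(\ell-1)(n+m)+\{1,\ldots,n\}$ for $1\le\ell\le N$. Since
$N(n+m)\le T<(N+1)(n+m)$, we have
\begin{equation}\label{eq:sizes}
Nn\sim T,\qquad N\sim m^{s-1},\qquad |u/T-\ell/N|\le 2/N\quad\text{for }u\in I_\ell.
\end{equation}
The estimator from the $\ell$th block, and its centred and scaled version, are
\begin{equation}\label{eq:Z}
\widetilde A_\ell=\frac{1}{(2\pi)^2n}\int_0^{2\pi}\phi(\omega)
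\Big|\sum_{t\in I_\ell}X_te^{it\omega}\Big|^2d\omega,\qquad
Z_\ell=\sqrt n\,\big(\widetilde A_\ell-\Ex\widetilde A_\ell\big).
\end{equation}
These are real, by Assumption \ref{assum}(ii). Multiplying out (\ref{eq:A}) and
(\ref{eq:Z}) gives
\begin{equation}\label{eq:forms}
A_T(\phi;r)=\frac1T\sum_{t,u=1}^Tb_T(t-u)e^{-iu\omega_r}X_tX_u,\qquad
\widetilde A_\ell=\frac1n\sum_{t,u\in I_\ell}b(t-u)X_tX_u,
\end{equation}
where
\[
b_T(j)=\frac{1}{2\pi T}\sum_{k=1}^T\phi(\omega_k)e^{ij\omega_k},\qquad
b(j)=\frac{1}{(2\pi)^2}\int_0^{2\pi}\phi(\omega)e^{ij\omega}d\omega .
\]
The first is a Riemann sum for the second, so $b_T(j)\to b(j)$ for each $j$. By
Parseval's identity, in its discrete and continuous forms,
\begin{equation}\label{eq:beta}
\sum_{j=1}^T|b_T(j)|^2=\frac{1}{(2\pi)^2T}\sum_{k=1}^T|\phi(\omega_k)|^2
\longrightarrow\frac{1}{(2\pi)^3}\int_0^{2\pi}|\phi(\omega)|^2d\omega
=\sum_{j\in\mathbb{Z}}|b(j)|^2=:\beta .
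\end{equation}

For a complex array $B=(B_{t,u})_{t,u\in\mathbb{Z}}$ with finitely many nonzero
entries, let
\[
Q(B)=\sum_{t,u}B_{t,u}\big(X_tX_u-c(t-u)\big),\qquad
\|B\|^2=\sum_{t,u}|B_{t,u}|^2 .
\]
Both parts of the next lemma are read off from one expansion of $\Ex|Q(B)|^2$.

\begin{lemma}\label{lem:var}
\begin{itemize}
\item[(i)] $\Ex|Q(B)|^2\le C\|B\|^2$, where $C$ does not depend on $B$.
\item[(ii)] $\var[Z_\ell]$ is the same for all $\ell$, and tends to $V$ as
$T\to\infty$.
\end{itemize}
\end{lemma}
{\bf PROOF} See Appendix \ref{app}. \hfill $\Box$

\vspace{3mm}
We come to the main step. It adapts the familiar proof that pointwise convergence
and convergence of norms together imply convergence in $L^2$.

\begin{lemma}\label{lem:key}
Let $F_N(r)$ be the DFT (\ref{eq:F}) of the variables $Z_\ell$ in (\ref{eq:Z}).
For each fixed $r\ge0$,
\[
\Ex\Big|\sqrt T\big(A_T(\phi;r)-\Ex[A_T(\phi;r)]\big)-F_N(r)\Big|^2\to0
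\qquad\text{as }T\to\infty .
\]
\end{lemma}
{\bf PROOF} By (\ref{eq:forms}), the difference is $Q(B-D)$, where
\[
B_{t,u}=\frac{b_T(t-u)}{\sqrt T}e^{-2\pi iru/T}\quad(1\le t,u\le T),\qquad
D_{t,u}=\frac{b(t-u)}{\sqrt{Nn}}e^{-2\pi ir\ell/N}\quad(t,u\in I_\ell),
\]
and all other entries are zero. Since $b_T$ has period $T$, (\ref{eq:beta}) gives
$\|B\|^2\to\beta$. Summing over the $Nn$ rows of the blocks gives
$\|D\|^2\le\beta$.

Fix $j$. There are $N(n-|j|)\sim T$ pairs $(t,u)$ that lie in a common block and
have $t-u=j$. By (\ref{eq:sizes}) and $b_T(j)\to b(j)$, we have
$T|B_{t,u}+D_{t,u}|^2\to4|b(j)|^2$ uniformly over these pairs. Their contribution
to $\|B+D\|^2$ thus tends to $4|b(j)|^2$. Summing over $j$ with Fatou's lemma
gives $\liminf\|B+D\|^2\ge4\beta$. Hence, by the parallelogram law,
\[
\|B-D\|^2=2\|B\|^2+2\|D\|^2-\|B+D\|^2\to0 .
\]
Now apply Lemma \ref{lem:var}(i). \hfill $\Box$

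\subsection{Asymptotic normality and pivotal statistics}\label{sec:clt}

When $V>0$, division by $\sqrt V$ turns the following statement into the
conclusion of Theorem 2.2 of SR.

\begin{theorem}\label{thm}
Suppose Assumption \ref{assum} holds. Fix $M\ge1$ and let
$A_{M,T}=(A_T(\phi;1),\ldots,A_T(\phi;M))'$. Then, as $T\to\infty$,
\begin{equation}\label{eq:clt}
\sqrt T\begin{pmatrix}A_T(\phi)-A(\phi)\\ \sqrt2\,\Re A_{M,T}\\
\sqrt2\,\Im A_{M,T}\end{pmatrix}\Dcon\mathcal{N}\big(0,V\,\mathbf{I}_{2M+1}\big),
\end{equation}
where $V$ is given by (\ref{eq:V}) and $\mathbf{I}_{2M+1}$ is the identity matrix.
\end{theorem}
{\bf PROOF} Let $v_\ell\in\mathbb{R}^{2M+1}$ have the entries $1$, then
$\sqrt2\cos(2\pi r\ell/N)$ for $1\le r\le M$, then $-\sqrt2\sin(2\pi r\ell/N)$
for $1\le r\le M$. By Lemmas \ref{lem:mean}(ii) and \ref{lem:key}, the left side
of (\ref{eq:clt}) equals $N^{-1/2}\sum_\ell v_\ell Z_\ell+o_p(1)$. Fix
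$a\in\mathbb{R}^{2M+1}$ and put $Y_\ell=N^{-1/2}(a'v_\ell)Z_\ell$. It suffices to
show that $\Ex\exp(i\sum_\ell Y_\ell)\to\exp(-V|a|^2/2)$.

The variable $Y_\ell$ depends only on the observations in $I_\ell$. Splitting off
one block at a time by (\ref{eq:dav}) with $p_1=p_2=\infty$, we get
\[
\Big|\Ex\prod_{\ell=1}^Ne^{iY_\ell}-\prod_{\ell=1}^N\Ex e^{iY_\ell}\Big|
\le CN\alpha(m)=O(m^{-1}).
\]
We may therefore treat the $Y_\ell$ as independent, and it remains to check the
two conditions of Lyapunov's theorem.

For $N>2M$, the orthogonality of sines and cosines gives
$N^{-1}\sum_\ell v_\ell v_\ell'=\mathbf{I}_{2M+1}$. So, by Lemma
\ref{lem:var}(ii),
\[
\sum_{\ell=1}^N\Ex Y_\ell^2=|a|^2\var[Z_1]\to V|a|^2 .
\]
Next, Parseval's identity in (\ref{eq:Z}) gives
$|\widetilde A_\ell|\le(2\pi n)^{-1}\sup|\phi|\sum_{t\in I_\ell}X_t^2$. By the
triangle inequality, $\|Z_\ell\|_{p/2}\le C\sqrt n$. The numbers $a'v_\ell$ are
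uniformly bounded, so
\[
\sum_{\ell=1}^N\Ex|Y_\ell|^{p/2}\le CN\Big(\frac nN\Big)^{p/4}
\le C\Big(m^{2-(s-1)(1-4/p)}\Big)^{p/4}\to0,
\]
because $(s-1)(1-4/p)>\gamma-1>2$. As $p/2>2$, Lyapunov's theorem applies.
\hfill $\Box$

\vspace{3mm}
If $V>0$, the continuous mapping theorem gives the pivotal statistic of SR:
\[
\frac{A_T(\phi)-A(\phi)}{\big(M^{-1}\sum_{r=1}^M|A_T(\phi;r)|^2\big)^{1/2}}
\Dcon t_{2M}.
\]

\begin{remark}\normalfont
The same proof handles several weights $\phi_1,\ldots,\phi_L$. As $Z_\ell$ is
linear in $\phi$, Lemma \ref{lem:var}(ii) and polarisation show that
$\cov[Z_\ell(\phi_j),Z_\ell(\phi_k)]$ is free of $\ell$ and has a limit
$\Sigma_{j,k}$. Take $Y_\ell=N^{-1/2}\sum_j(a_j'v_\ell)Z_\ell(\phi_j)$. The sum of
the variances tends to $\sum_{j,k}a_j'a_k\Sigma_{j,k}$, and the other two bounds
are unchanged. So the vector of centred estimators and its $2M$ companions, scaled
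by $\sqrt T$, converge to independent $\mathcal{N}(0,\Sigma)$ vectors. In
particular, if every $A(\phi_j)=0$, the test statistic $T\sum_j|A_T(\phi_j)|^2$ of
SR, Section 3, and its orthogonal sample converge jointly to $2M+1$ iid variables.
\end{remark}

\section*{Concluding Remarks}

Lemma \ref{lem:key} explains why an orthogonal sample imitates the centred
estimator. To first order, all $2M+1$ statistics are orthonormal linear
combinations of the same nearly independent block estimators. The fourth order
spectrum enters only through the variance of one block, which cancels on
studentising.

We have treated the limiting distribution for fixed $M$. The finite sample moment
expansions in Theorems 2.1 and 3.1 of SR are separate statements, which we neither
need nor reprove. We do not claim that the condition $\gamma>3$ is the weakest
possible.

\appendix

\section*{Supplementary material}

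\section{Proofs for Section \ref{sec:main}}\label{app}

{\bf PROOF of Lemma \ref{lem:mean}} (i) We use the standard largest gap argument
(cf.\ \citet{andrews}, Lemma 1). Let $x=\max(|h|,|k|,|q|)\ge1$. When the times
$0,h,k,q$ are put in order, two consecutive ones differ by some $d\ge x/3$.
Replace the group of variables to the right of this gap by an independent copy.
The joint cumulant then becomes zero. By (\ref{eq:dav}) and H\"older's inequality,
each joint moment of order at most four changes by at most
$C\alpha(d)^{1-4/p}\le Cx^{-\gamma}$. The cumulant is a fixed polynomial in these
bounded moments, so $|\kappa_4(h,k,q)|\le Cx^{-\gamma}$. There are $O(x^2)$
triples for each $x$, and $\gamma>3$, so $\kappa_4$ is summable. Also
(\ref{eq:dav}) gives $|c(j)|\le C|j|^{-\gamma}$ for $j\neq0$, which proves the
other claim.

(ii) Collecting terms by lag,
\[
\Ex\big[J_T(\omega_k)\overline{J_T(\omega_{k+r})}\big]
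=\frac{1}{2\pi}\sum_{j\in\mathbb{Z}}c(j)e^{ij\omega_k}\,
\frac1T\sum_{u:\,1\le u,\,u+j\le T}e^{-iu\omega_r}.
\]
The inner sum omits at most $|j|$ terms of
$\sum_{u=1}^Te^{-iu\omega_r}=T\mathbf{1}_{r=0}$. By (i), the expectation is
therefore $f(\omega_k)\mathbf{1}_{r=0}+O(T^{-1})$, uniformly in $k$. Again by (i),
$f$ has a bounded derivative. So $\phi f$ has bounded variation, and
$T^{-1}\sum_k\phi(\omega_k)f(\omega_k)=A(\phi)+O(T^{-1})$. \hfill $\Box$

\vspace{3mm}
\noindent{\bf PROOF of Lemma \ref{lem:var}} (i) By the definition of the fourth
cumulant,
\[
\cov(X_tX_u,X_vX_w)=c(v-t)c(w-u)+c(w-t)c(v-u)+\kappa_4(t-w,u-w,v-w).
\]
Multiply by $B_{t,u}\overline{B_{v,w}}$ and sum, grouping the terms by the
arguments of $c$ and $\kappa_4$. This gives
\begin{equation}\label{eq:expand}
\Ex|Q(B)|^2=\sum_{h,k}c(h)c(k)\,G(h,k)+\sum_{h,k,q}\kappa_4(h,k,q)\,H(h,k,q),
\end{equation}
where
\[
G(h,k)=\sum_{t,u}B_{t,u}\overline{[B_{t+h,u+k}+B_{u+k,t+h}]},\qquad
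H(h,k,q)=\sum_wB_{w+h,w+k}\overline{B_{w+q,w}}.
\]
By the Cauchy--Schwarz inequality, $|G|\le2\|B\|^2$ and $|H|\le\|B\|^2$. Lemma
\ref{lem:mean}(i) now gives (i).

(ii) We have $Z_\ell=Q(B)$, where $B_{t,u}=n^{-1/2}b(t-u)$ for $t,u\in I_\ell$ and
$B_{t,u}=0$ otherwise. For this array $G$ and $H$ do not depend on $\ell$, and
$\|B\|^2\le\beta$. By dominated convergence we may therefore let $n\to\infty$ term
by term in (\ref{eq:expand}).

Fix $h,k,q$. Let $n\theta_n(j)$ be the number of pairs $(t,u)$ with $t-u=j$ for
which $t$, $u$, $t+h$ and $u+k$ all lie in $I_\ell$. Then $0\le\theta_n(j)\le1$,
and $\theta_n(j)\to1$ for each $j$. Since $b$ is square summable, dominated
convergence and Parseval's identity give
\begin{align*}
G(h,k)&=\sum_j\theta_n(j)\,b(j)\overline{[b(j+h-k)+b(k-h-j)]}\\
&\to\frac{1}{(2\pi)^3}\int_0^{2\pi}\phi(\omega)
\overline{[\phi(\omega)+\phi(-\omega)]}\,e^{i(k-h)\omega}d\omega .
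\end{align*}
In $H$, all four indices lie in $I_\ell$ for $n-O(1)$ values of $w$, so
\[
H(h,k,q)\to b(h-k)\overline{b(q)}
=\frac{1}{(2\pi)^4}\int_0^{2\pi}\!\!\int_0^{2\pi}\phi(\lambda)\overline{\phi(\mu)}
\,e^{i(h\lambda-k\lambda-q\mu)}d\lambda\,d\mu .
\]
Insert these limits in (\ref{eq:expand}) and sum under the integrals. The two
absolutely convergent series that appear are $(2\pi)^2f(\omega)^2$ and
$(2\pi)^3f_4(\lambda,-\lambda,-\mu)$, and we obtain (\ref{eq:V}). \hfill $\Box$

\end{document}
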